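# Spectral equivalence of high-order interior penalty discretizations in $H(\mathrm{div})$ with the MAC scheme on rectangular meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the degree-$p$ Raviart–Thomas interior penalty discretization of the Stokes problem has a sparse low-order model with the same unknowns and the same divergence matrix. On conforming rectangular meshes in two and three dimensions, we construct a basis in which it is spectrally equivalent to the marker-and-cell (MAC) scheme on the Gauss–Lobatto refined grid, with the penalty weights retained on element interfaces. The constants are independent of the mesh size, aspect ratios, degree, and (sufficiently large) penalty parameter. The standard interpolation–histopolation basis does not have this property. On meshes of cubes it gives a condition number of exact order $p$ for fixed penalty, and no other choice of nodes gives a uniform equivalence. Our basis differs from the standard one by a one-dimensional correction of rank at most $1+\log_2p$, and logarithmic rank is necessary for the underlying one-dimensional estimates. A variant with small dense edge blocks covers shape-regular meshes of convex quadrilaterals.

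## 1. Introduction

The subject of this paper is low-order-refined preconditioning for the interior penalty discontinuous Galerkin (DG) method in $H(\mathrm{div})$. For the Stokes problem this method yields exactly divergence-free velocities [4], but at high order its matrix is expensive to assemble and store.

Low-order-refined preconditioning replaces a high-order operator by a lowest-order operator on the Gauss–Lobatto subgrid. The idea is due to Orszag [16], and uniform spectral equivalence in $H^1$ was proved in [3, 17]. Using the interpolation–histopolation basis of [8], it was extended to the mass, curl–curl and grad–div forms in [5, 20], and to the scalar DG Laplacian in [20]. In that basis the high-order and low-order divergence matrices coincide, which is exploited for Darcy problems in [21]. Recent extensions treat collapsed coordinates [19] and variable order [22]. Related work includes low-order preconditioning of Taylor–Hood elements [23], preconditioning of fourth-order collocation methods [7], and patch-based solvers for $H(\mathrm{div})$ interior penalty methods [2, 12].

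Our starting point is the paper of Pazner [18], which gives three preconditioners for the interior penalty method in $H(\mathrm{div})$. The matrix-free one passes to a larger, fully discontinuous space and applies low-order refinement there. This preconditions the velocity block, but gives no low-order model of the divergence constraint, and the resulting Stokes solvers depend on the penalty parameter through the inf–sup constant.

It is natural to ask whether the larger space is needed. The lowest-order member of the family is the MAC scheme [9, 11]. *Is the degree-$p$ method spectrally equivalent to the MAC scheme on the refined grid, through a change of basis that preserves the divergence?* To our knowledge this question has not been studied. The $H^1$ and $H(\mathrm{div})$ equivalences above rest on comparing a polynomial and its first derivative with a piecewise linear interpolant. The viscous term in $H(\mathrm{div})$ also requires the second derivative.

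The answer has two parts. With the standard basis it is negative: on meshes of cubes with fixed penalty, the condition number is of exact order $p$ (Theorem 3). For every other choice of nodes, the largest eigenvalue grows at least like $\log p$ (Theorem 4).

With an explicit correction of the basis, the answer is positive on all conforming rectangular meshes (Theorem 1). On shape-regular convex quadrilaterals it is positive if the high-order penalty term is kept (Theorem 2). In both cases the low-order Stokes system preconditions the high-order one with bounds that involve no inf–sup constant (Theorem 5).

Section 2 describes the two discretizations and states the one-dimensional results. Section 3 proves the theorems. The one-dimensional results are proved in Section 4, and Section 5 gives conclusions.

## 2. Model Problem and Discretization

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded domain, and consider
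$$-\Delta\mathbf u+\nabla\pi=\mathbf f,\quad \nabla\cdot\mathbf u=0\quad\text{in }\Omega,\qquad \mathbf u=0\quad\text{on }\partial\Omega .$$
Let $\mathcal T$ be a conforming mesh of $\Omega$ with elements $\kappa=F_\kappa(\widehat\kappa)$, where $\widehat\kappa=[-1,1]^d$ and $F_\kappa$ has Jacobian matrix $J_\kappa$. Two classes of meshes are considered.

- A *rectangular mesh* consists of axis-parallel boxes of arbitrary sizes and aspect ratios. Each $J_\kappa$ is constant, diagonal and positive.
- A *shape-regular quadrilateral mesh* has $d=2$, convex elements and bilinear maps with $\|J_\kappa\|\lesssim\operatorname{diam}\kappa$ and $\|J_\kappa^{-1}\|\lesssim(\operatorname{diam}\kappa)^{-1}$.

Let $p\ge2$, and let $\mathcal Q_p$ denote the univariate polynomials of degree at most $p$. The $i$th component of a reference Raviart–Thomas field $\widehat{\mathbf u}$ has degree at most $p$ in $x_i$ and at most $p-1$ in the other variables. The space $\mathbf V_h\subset H_0(\mathrm{div},\Omega)$ consists of the fields with $\mathbf u\circ F_\kappa=\det(J_\kappa)^{-1}J_\kappa\widehat{\mathbf u}$ on each element. The pressure is discontinuous, of degree $p-1$ in each reference variable.

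With the usual jumps and averages on the mesh skeleton, the interior penalty form is
$$a(\mathbf u,\mathbf v)=(\nabla_h\mathbf u,\nabla_h\mathbf v)-\langle[\![\mathbf u]\!],\{\nabla_h\mathbf v\}\rangle-\langle\{\nabla_h\mathbf u\},[\![\mathbf v]\!]\rangle+\langle\alpha[\![\mathbf u]\!],[\![\mathbf v]\!]\rangle .$$
On a face $e$ of $\mathcal T$ we take $\alpha_e=\eta p^2/h_e$, where $h_e=\min_{\kappa\supset e}|\kappa|/|e|$.

**Remark 1 (Notation).** Constants implied by $\lesssim$ and $\approx$ are absolute, except that on quadrilateral meshes they depend on the shape regularity. They do not depend on $\Omega$, the mesh size, $p$ or $\eta$ unless this is stated. For functions on $[-1,1]$ we write $|U|_s=\|U^{(s)}\|_{L^2(-1,1)}$.

### 2.1. Mesh-dependent DG norms

The following standard result is a consequence of the polynomial trace inequality (cf. [18, Lemma 1]). On boxes that inequality is used only in the normal direction, so aspect ratios do not enter.

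**Lemma 1.** *There is $\eta_0\approx1$ such that, for $\eta\ge\eta_0$ and $\mathbf u\in\mathbf V_h$,*
$$a(\mathbf u,\mathbf u)\approx\sum_\kappa\|\nabla\mathbf u\|_{0,\kappa}^2+\sum_e\alpha_e\|[\![\mathbf u]\!]\|_{0,e}^2 .$$

We assume $\eta\ge\eta_0$ throughout.

### 2.2. The low-order-refined discretization

Nodes $-1=\xi_0<\dots<\xi_p=1$ divide each element into $p^d$ cells. Let $\mathbf V_0\subset H_0(\mathrm{div},\Omega)$ be the lowest-order Raviart–Thomas space on these cells. For a cell face $f$ interior to an element, let $\rho_f$ be the distance between the (mapped) centers of the two adjacent cells. Define
$$E_\kappa(\mathbf v)=\sum_{\text{cells }K\subset\kappa}\|\nabla\mathbf v\|_{0,K}^2+\sum_{f\text{ interior to }\kappa}\rho_f^{-1}\|[\![\mathbf v]\!]\|_{0,f}^2,$$
$$a_0(\mathbf v,\mathbf v)=\sum_\kappa E_\kappa(\mathbf v)+\sum_e\alpha_e\|[\![\mathbf v]\!]\|_{0,e}^2 .\tag{1}$$

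On a rectangular mesh, evaluating the face integrals by the trapezoidal rule changes $a_0$ by a factor between $1$ and $3$. The result is the $(2d+1)$-point MAC Laplacian, with the weight $\alpha_e$ on faces of $\mathcal T$. If neighboring elements have comparable widths, $\alpha_e$ is comparable to $\eta$ times the usual MAC weight. For fixed $\eta$ one may then use the unmodified MAC scheme.

### 2.3. Gauss–Lobatto bases and degrees of freedom

Put $h_j=\xi_j-\xi_{j-1}$ and $m_j=(h_j+h_{j+1})/2$, with $h_0=h_{p+1}=0$. Let $\mathcal S$ be the space of continuous piecewise linear functions on the nodes. For $v\in\mathcal S$, let $\Delta_jv=v'(\xi_j+)-v'(\xi_j-)$ and
$$[v]_0^2=\sum_{j=0}^pm_jv(\xi_j)^2,\qquad[v]_1=|v|_1,\qquad[v]_2^2=\sum_{j=1}^{p-1}\frac{(\Delta_jv)^2}{m_j}.$$
Then $|v|_0^2\le[v]_0^2\le3|v|_0^2$.

Let $N$ denote nodal interpolation onto $\mathcal S$, and let $\mathcal I:\mathcal S\to\mathcal Q_p$ denote polynomial interpolation. If $\varphi_j$ is the hat function at $\xi_j$, then $\int\varphi_j=m_j$ and $\Delta_jNU=\int\varphi_jU''$. Hence Cauchy–Schwarz gives, for arbitrary nodes and $U\in H^2(-1,1)$,
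$$[NU]_1\le|U|_1,\qquad[NU]_2\le|U|_2.\tag{2}$$

A *transfer* is a linear bijection $T:\mathcal Q_p\to\mathcal S$ that reproduces linear functions and preserves the values at $\pm1$. It induces a bijection $\widetilde T$ from $\mathcal Q_{p-1}$ to the piecewise constants by $\widetilde T(U')=(TU)'$.

Define $\mathbf T$ elementwise by applying to the $i$th reference component the operator $T$ in $x_i$ and $\widetilde T$ in the other variables. Reference normal traces are then mapped by $\widetilde T^{\otimes(d-1)}$, so $\mathbf T$ is a bijection from $\mathbf V_h$ to $\mathbf V_0$. On quadrilateral meshes we also require that $T$ commute with the reflection $x\mapsto-x$, so that edge orientations do not matter. On the reference element,
$$\nabla\cdot\mathbf T\widehat{\mathbf u}=\widetilde T^{\otimes d}(\nabla\cdot\widehat{\mathbf u}).\tag{3}$$

We use the cell-face fluxes of $\mathbf T\mathbf u$ as degrees of freedom for $\mathbf u$. The *nodal transfer* $T=N$, whose vector version we write $\mathbf N$, gives the interpolation–histopolation basis.

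In the rest of this section the nodes are the Gauss–Lobatto points.

**Lemma 2** ([3]; [20, Proposition 2 and Corollary 1]). *For $U\in\mathcal Q_p$ and $s\in\{0,1\}$, $[NU]_s\approx|U|_s$.*

This equivalence fails for $s=2$, and the failure is measured by two numbers, the *slope defects*
$$\sigma_\pm(v)=(\mathcal Iv)'(\pm1)-v'(\pm1).$$
Let $\mathcal Q_p^\circ$ consist of the polynomials in $\mathcal Q_p$ that vanish at $\xi_0,\xi_1,\xi_{p-1},\xi_p$.

**Lemma 3.** *Let $p\ge3$, $U\in\mathcal Q_p$ and $v=NU$. Then*
$$|U|_2^2\approx[v]_2^2+p^2\big(\sigma_-(v)^2+\sigma_+(v)^2\big)\lesssim p\,[v]_2^2 .$$
*For $p\ge8$ there is a nonzero $U\in\mathcal Q_p^\circ$ with $|U|_2^2\gtrsim p\,[NU]_2^2$.*

The main construction of the paper removes this loss.

**Lemma 4.** *For every $p\ge2$ there is an explicit transfer $T$, commuting with reflection, such that*

1. *$[TU]_s\approx|U|_s$ for all $U\in\mathcal Q_p$ and $s\in\{0,1,2\}$;*
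2. *$(TU)'(\pm1)=U'(\pm1)$ for all $U\in\mathcal Q_p$;*
3. *$\operatorname{rank}(T-N)\le1+\log_2p$.*

The order of this rank cannot be improved.

**Lemma 5.** *Suppose that a transfer $T_*$ satisfies $|U|_s\le C[T_*U]_s$ for all $U\in\mathcal Q_p$ and $s\in\{1,2\}$, where $C\ge2$. Then $1+\operatorname{rank}(T_*-N)\gtrsim\log p/\log C$.*

Lemmas 3–5 are proved in Section 4.

## 3. Preconditioning

Except in Section 3.3, the nodes are the Gauss–Lobatto points and $T$ is the transfer of Lemma 4.

### 3.1. Rectangular meshes

**Theorem 1.** *Let $\mathcal T$ be a rectangular mesh, $\mathbf u\in\mathbf V_h$ and $\mathbf v=\mathbf T\mathbf u$. On every element $\kappa$ and face $e$,*
$$\|\mathbf u\|_{0,\kappa}\approx\|\mathbf v\|_{0,\kappa},\qquad\|\nabla\cdot\mathbf u\|_{0,\kappa}\approx\|\nabla\cdot\mathbf v\|_{0,\kappa},\qquad\|\nabla\mathbf u\|_{0,\kappa}^2\approx E_\kappa(\mathbf v),\tag{4}$$
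*and $\|[\![\mathbf u]\!]\|_{0,e}\approx\|[\![\mathbf v]\!]\|_{0,e}$. Consequently $a(\mathbf u,\mathbf u)\approx a_0(\mathbf T\mathbf u,\mathbf T\mathbf u)$, with absolute constants.*

*Proof.* Consider the first component on the reference cube; for $d=2$ omit the last factor below. Write elements of $\mathcal Q_{p-1}$ as derivatives of elements of $\mathcal Q_p$, and let $M_s$ be the quadratic form $|U|_s^2$. The forms $\|u_1\|_0^2$, $\|\partial_1u_1\|_0^2$, $\|\partial_2u_1\|_0^2$ and $\|\partial_3u_1\|_0^2$ are
$$M_0\otimes M_1\otimes M_1,\quad M_1\otimes M_1\otimes M_1,\quad M_0\otimes M_2\otimes M_1,\quad M_0\otimes M_1\otimes M_2.\tag{5}$$

The function $v_1$ is continuous and piecewise linear in $x_1$, and piecewise constant in $x_2,x_3$. Replace $M_0,M_1,M_2$ in (5) by $|TU|_0^2$, $[TU]_1^2$, $[TU]_2^2$. The four forms become $\|v_1\|_0^2$, the cell gradient term of $v_1$ in $E_{\widehat\kappa}$, and its jump terms across faces normal to $x_2$ and $x_3$.

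Inequalities between positive semidefinite forms are preserved by tensor products, so Lemma 4(1) gives equivalence term by term. The other components are treated in the same way, and the divergence is handled by (3). Mapping to a box multiplies corresponding terms by the same factor. This proves (4).

Now let $e$ be normal to $x_k$. The $k$th components have no jump. By Lemma 4(2), $\widetilde T$ preserves endpoint values. Thus for $i\ne k$, the trace of $v_i$ from either side is obtained from that of $u_i$ by the same operator: $T$ in $x_i$, and $\widetilde T$ in the remaining tangential variable. This operator maps the jump of $u_i$ to the jump of $v_i$, and preserves $L^2(e)$ norms up to constants. The last assertion follows from Lemma 1. $\square$

**Remark 2 (Implementation).** The transfer is a single $(p+1)\times(p+1)$ matrix, given by (14) below. By sum factorization, the change from any tensor-product basis costs $O(p^{d+1})$ operations per element, the same order as one application of the high-order operator.

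**Remark 3.** The equivalences in Theorem 1 are local, so they remain valid with arbitrary nonnegative weights on elements and faces. They also show that $\mathbf T$ maps the continuous velocities in $\mathbf V_h$, which form the element of Zhang [24], onto the fields in $\mathbf V_0$ without jumps on faces of $\mathcal T$.

### 3.2. General quadrilateral meshes

Where grid lines bend at an interface, the tangential jump involves both reference components. We therefore keep the high-order penalty term, and set
$$a_0^*(\mathbf v,\mathbf v)=\sum_\kappa E_\kappa(\mathbf v)+\sum_e\alpha_e\|[\![\mathbf T^{-1}\mathbf v]\!]\|_{0,e}^2 .$$

**Theorem 2.** *On a shape-regular quadrilateral mesh, (4) holds and $a(\mathbf u,\mathbf u)\approx a_0^*(\mathbf T\mathbf u,\mathbf T\mathbf u)$ for all $\mathbf u\in\mathbf V_h$. The matrix of $a_0^*$ has $O(\dim\mathbf V_h)$ nonzero entries, uniformly in $p$.*

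*Proof.* Dilate $\kappa$ to unit diameter. The Piola matrix $J_\kappa/\det J_\kappa$ and its inverse are bounded in $C^1(\widehat\kappa)$, and each $\rho_f$ is comparable to its reference value. The reference-element argument of Theorem 1 therefore gives the first two equivalences in (4). For every field $\mathbf u$ in the local space, it also gives
$$\|\mathbf u\|_{0,\kappa}^2+\|\nabla\mathbf u\|_{0,\kappa}^2\approx\|\mathbf T\mathbf u\|_{0,\kappa}^2+E_\kappa(\mathbf T\mathbf u).\tag{6}$$

A constant field $\mathbf c$ has reference representative $\operatorname{adj}(J_\kappa)\mathbf c$, whose $i$th component is a linear function of $x_i$ alone. Hence $\mathbf T\mathbf c=\mathbf c$.

Next we show that $\min_{\mathbf c}\|\mathbf v-\mathbf c\|_{0,\kappa}^2\lesssim E_\kappa(\mathbf v)$. Let $\mathbf w=\mathbf v\circ F_\kappa$. Since $\sum m_j=2$, the squared total variation of $\mathbf w$ along a coordinate line is at most a constant times
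$$\int|\partial\mathbf w|^2+\sum_jm_j^{-1}\big|[\![\mathbf w]\!](\xi_j)\big|^2 .$$
Join two points of $\widehat\kappa$ by two coordinate segments and integrate over both points to obtain the claimed inequality.

Now apply (6) to $\mathbf u-\mathbf c$ and minimize both sides over $\mathbf c$. The inequality just proved and the Poincaré inequality give the last equivalence in (4). The equivalence of the forms follows from Lemma 1.

By Lemma 4(2), the traces of $\mathbf T^{-1}\mathbf v$ on $e$ depend only on the $p$ fluxes through $e$ and on $p+1$ tangential unknowns in the adjacent layer of cells on each side. Each edge thus contributes a block of order at most $3p+2$. The terms $E_\kappa$ couple only neighboring cells. $\square$

### 3.3. Nodal bases

In this section $\mathcal T$ is a rectangular mesh of congruent squares or cubes, scaled to side length $2$, and $p\ge4$. The nodes are arbitrary unless stated otherwise, and $\mathbf V_0$, $a_0$, $N$ and $\mathcal Q_p^\circ$ are built from them. Let $\lambda$ and $\Lambda$ be the minimum and maximum over $\mathbf V_h\setminus\{0\}$ of
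$$a(\mathbf u,\mathbf u)/a_0(\mathbf N\mathbf u,\mathbf N\mathbf u).$$
The condition number of the preconditioned operator is $\Lambda/\lambda$.

**Lemma 6.** *For every $U\in\mathcal Q_p^\circ$,*
$$|U|_2^2\lesssim\Lambda[NU]_2^2,\qquad|U|_0^2\lesssim\Lambda[NU]_0^2.\tag{7}$$
*In particular $\Lambda\gtrsim1$. If some node lies in $[-\frac12,\frac12]$, then $\lambda\lesssim1$. The constants are independent of the nodes.*

*Proof.* All test fields are supported in one element. For $X,Y\in\mathcal Q_p$ vanishing at $\pm1$, define the divergence-free field
$$\mathbf w(X,Y)=\big(X(x_1)Y'(x_2),\,-X'(x_1)Y(x_2),\,0\big)\,X'(x_3).$$
For $d=2$, omit the third component and the factor in $x_3$ throughout.

Let $\Phi=(1-x^2)(x-\xi_1)(x-\xi_{p-1})\in\mathcal Q_p^\circ$. For $s=0,1,2$ we have $|\Phi|_s\approx1$ and $[N\Phi]_s\lesssim1$. If $U\in\mathcal Q_p^\circ$, then $NU$ vanishes on the first and last subintervals, so $[NU]_0+[NU]_1\lesssim[NU]_2$.

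Take $\mathbf u=\mathbf w(\Phi,U)$. Then $\mathbf N\mathbf u$ has zero trace on the element boundary. By (5) and Lemma 1,
$$a_0(\mathbf N\mathbf u,\mathbf N\mathbf u)\lesssim[NU]_2^2,\qquad a(\mathbf u,\mathbf u)\gtrsim|U|_2^2 .$$
This proves the first inequality in (7). Together with (2) it gives $\Lambda\gtrsim1$.

For the second, choose $k\in\{2,\dots,p-1\}$ maximizing $\nu_k=h_k^{-1}(m_{k-1}^{-1}+m_k^{-1})$, and note that $\nu_k\gtrsim1$. Cauchy–Schwarz on each subinterval gives $[NU]_1^2\le2\nu_k[NU]_0^2$.

Choose $V\in\mathcal Q_p$ such that $(NV)'$ is the indicator function of $(\xi_{k-1},\xi_k)$. Then $[NV]_2^2=\nu_k[NV]_1^2$. For $\mathbf u=(U(x_1)V'(x_2)\Phi'(x_3),0,0)$, the field $\mathbf N\mathbf u$ again has zero trace, and
$$a_0(\mathbf N\mathbf u,\mathbf N\mathbf u)\lesssim[NU]_1^2[NV]_1^2+[NU]_0^2\big([NV]_2^2+[NV]_1^2\big)\lesssim[NU]_0^2[NV]_2^2 .$$
On the other hand, $a(\mathbf u,\mathbf u)\gtrsim|U|_0^2|V|_2^2\ge|U|_0^2[NV]_2^2$ by (2). This proves (7).

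Finally, let $\Psi=(1-x^2)^2$ and $\mathbf u=\mathbf w(\Psi,\Psi)$. This field has no jumps, so $a(\mathbf u,\mathbf u)\approx1$. If a node lies in $[-\frac12,\frac12]$, then $a_0(\mathbf N\mathbf u,\mathbf N\mathbf u)\ge[N\Psi]_1^{2d}\gtrsim1$. $\square$

**Theorem 3.** *On a mesh of congruent squares or cubes, with $p\ge4$ and Gauss–Lobatto nodes, $\Lambda/\lambda\approx p$, with constants depending only on $\eta$. The same holds when the quotient is restricted to divergence-free fields.*

*Proof.* For $p\ge8$, insert the extremal polynomial of Lemma 3 into the first inequality of (7). This gives $\Lambda\gtrsim p$, and Lemma 6 gives $\lambda\lesssim1$. Both test fields are divergence-free. For $p<8$ the lower bound is trivial.

For the upper bound, let $\mathbf v=\mathbf N\mathbf u$. Lemmas 2 and 3, used in (5), give
$$E_\kappa(\mathbf v)\lesssim\|\nabla\mathbf u\|_{0,\kappa}^2\lesssim pE_\kappa(\mathbf v).$$
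Let $u_i$ be a component tangential to a face $e$, and let $N_e$ be the part of its transfer that acts in the variables tangential to $e$. By Lemma 2, $N_e$ preserves $L^2(e)$ norms up to constants. Along each line normal to $e$, the traces of $N_eu_i$ and $v_i$ differ by a slope defect. Lemma 3 therefore gives
$$\alpha_e\|N_e[\![u_i]\!]-[\![v_i]\!]\|_{0,e}^2\lesssim\eta\sum_{\kappa\supset e}\|\nabla\mathbf u\|_{0,\kappa}^2\lesssim\eta p\sum_{\kappa\supset e}E_\kappa(\mathbf v).$$
For fixed $\eta$, the triangle inequality yields $a_0(\mathbf v,\mathbf v)\lesssim a(\mathbf u,\mathbf u)\lesssim p\,a_0(\mathbf v,\mathbf v)$. $\square$

Moving the nodes cannot give a uniform equivalence, because the two inequalities in (7) place opposite demands on the nodal polynomial. The argument is suggested by the Muckenhoupt condition for complete interpolating sequences [15].

We use the following theorem of Erdős and Turán [6]. Suppose that a monic polynomial of degree $n$ has all its zeros $-\cos\theta_j$ in $[-1,1]$ and is bounded there by $M2^{-n}$. Then the number of $\theta_j$ in any interval $I\subset[0,\pi]$ differs from $n|I|/\pi$ by at most an absolute constant times $\sqrt{n\log M}$.

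**Theorem 4.** *On a mesh of congruent squares or cubes, with $p\ge4$ and arbitrary nodes, $\Lambda\gtrsim\log p$. If some node lies in $[-\frac12,\frac12]$, then $\Lambda/\lambda\gtrsim\log p$.*

*Proof.* Let $\omega=\prod_{j=0}^p(x-\xi_j)$. Let $C_n$ be the Chebyshev polynomial of degree $n=p-3$, and put $Q=-2^{4-p}\Phi C_n$, which is monic of degree $p+1$. Since $|C_n'|\le n^2$ and $(1-x^2)|C_n''|\le2n^2$, we have $|Q|_2\lesssim p^22^{-p}$.

The polynomial $Q-\omega$ lies in $\mathcal Q_p^\circ$, and $N(Q-\omega)=NQ$. By (7), (2) and $\Lambda\gtrsim1$,
$$|\omega|_2^2\lesssim\Lambda p^44^{-p}.\tag{8}$$
The derivative $\omega'$ vanishes somewhere in each subinterval, so $\omega'(\xi_j)^2\le h_j\int_{\xi_{j-1}}^{\xi_j}|\omega''|^2$. Therefore
$$\sum_{j=2}^{p-2}\frac{\omega'(\xi_j)^2}{m_j}\lesssim\Lambda p^44^{-p}.$$

Next, define $U\in\mathcal Q_p^\circ$ by $U(\xi_j)=1/(m_j\omega'(\xi_j))$ for $2\le j\le p-2$. By Lagrange's formula, its coefficient of $x^p$ is
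$$S=\sum_{j=2}^{p-2}\frac1{m_j\omega'(\xi_j)^2}=[NU]_0^2 .$$
Among monic polynomials of degree $p$, the Legendre polynomial has the least $L^2$ norm, and that norm is $\approx2^{-p}$. Thus (7) gives $S^24^{-p}\lesssim\Lambda S$, that is, $S\lesssim\Lambda4^p$. Combining the two sums by Cauchy–Schwarz,
$$\sum_{j=2}^{p-2}\frac1{m_j}\lesssim\Lambda p^2.\tag{9}$$

We may assume that $p$ is large and $\Lambda\le p$. Since $\omega(\pm1)=0$, (8) gives $\|\omega\|_\infty\lesssim p^{5/2}2^{-p}$. The Erdős–Turán error for the angles defined by $\xi_j=-\cos\theta_j$ is therefore $O(\sqrt{p\log p})$.

Let $\vartheta\in[p^{-1/4},\frac12]$ be a power of $2$. Each of the intervals $[\vartheta/2,\vartheta)$, $[\vartheta,2\vartheta)$ and $[2\vartheta,4\vartheta)$ contains $\approx p\vartheta$ angles, and at least two. The indices belonging to the middle interval thus satisfy $2\le j\le p-2$, and their weights $m_j$ sum to at most $1-\cos4\vartheta\le8\vartheta^2$.

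By Cauchy–Schwarz, these indices contribute $\gtrsim(p\vartheta)^2/\vartheta^2=p^2$ to (9). There are $\approx\log p$ values of $\vartheta$, with disjoint middle intervals, so $\Lambda\gtrsim\log p$. The second assertion follows from Lemma 6. $\square$

### 3.4. Application to the Stokes system

We return to the Gauss–Lobatto nodes and the corrected transfer. As reference pressure basis, take the $L^2$ representers of the functionals $g\mapsto\int_K\widetilde T^{\otimes d}g$, one for each cell $K$. By (3), the matrix of the form $(\nabla\cdot\mathbf u,q)$ is then exactly the cell–face incidence matrix $D$ of the refined mesh, as it is for the nodal basis in [21].

Fix $\tau_0,\tau_1\ge0$, and add $\tau_0(\mathbf u,\mathbf v)+\tau_1(\nabla\cdot\mathbf u,\nabla\cdot\mathbf v)$ to both the high-order and the low-order form. This covers implicit time stepping and grad–div augmentation. Let $A$ and $A_0$ be the resulting matrices, using $a_0$ on rectangular meshes and $a_0^*$ on quadrilateral meshes. With pressures taken modulo constants, set
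$$\mathcal A=\begin{pmatrix}A&D^T\\D&0\end{pmatrix},\qquad\mathcal A_0=\begin{pmatrix}A_0&D^T\\D&0\end{pmatrix}.$$

**Theorem 5.** *On rectangular meshes and on shape-regular quadrilateral meshes, the eigenvalues of $\mathcal A_0^{-1}\mathcal A$ are real and lie in an interval $[c,C]\subset(0,\infty)$, and $DA^{-1}D^T\approx DA_0^{-1}D^T$. The constants are independent of $\Omega$, the mesh size, $p\ge2$, $\eta\ge\eta_0$, $\tau_0$ and $\tau_1$. On rectangular meshes they are absolute.*

*Proof.* Theorems 1 and 2 give $A\approx A_0$, which implies the equivalence of the Schur complements. The rest is the usual argument for constraint preconditioners [13]. Suppose that $\mathcal A(\mathsf u,\mathsf q)=\mu\mathcal A_0(\mathsf u,\mathsf q)$ for a nonzero vector and $\mu\ne1$. The second row gives $D\mathsf u=0$. Moreover $\mathsf u\neq0$, since $D^T$ is injective. Multiplying the first row by $\mathsf u^*$ gives $\mu=\mathsf u^*A\mathsf u/\mathsf u^*A_0\mathsf u\approx1$. $\square$

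Consequently, the conjugate gradient method on $\ker D$, with one low-order Stokes solve per step, converges at a rate independent of all these parameters. Its iterates are exactly divergence-free.

## 4. Gauss–Lobatto interpolation estimates

We now prove Lemmas 3–5, assuming $p\ge3$ unless stated otherwise. Let $P_n$ be the Legendre polynomials, and write $\langle j\rangle=\min(j,p-j)$. The Gauss–Lobatto weights are $w_j=2/(p(p+1)P_p(\xi_j)^2)$. We use the classical estimates (see [1, 3, 17])
$$m_j\approx w_j\approx\frac{1+\langle j\rangle}{p^2},\qquad1+\xi_j\approx\frac{j^2}{p^2},\qquad h_j\approx m_{j-1}\approx m_j ,\tag{10}$$
the last for $1\le j\le p$. For $j\geq1$, the Lagrange polynomials $\ell_j$ satisfy
$$\ell_j'(-1)=\frac{(-1)^{j+1}c_j}{1+\xi_j},\qquad c_j=\frac1{|P_p(\xi_j)|}\approx(1+\langle j\rangle)^{1/2}.\tag{11}$$

We first express the slope defect in terms of second differences.

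**Lemma 7.** *For all $v\in\mathcal S$,*
$$\sigma_-(v)=\sum_{j=1}^{p-1}K_j\Delta_jv,\qquad\text{where}\quad K_j=\sum_{k>j}\ell_k'(-1)(\xi_k-\xi_j).$$
*Moreover, $|K_j|\lesssim\langle j\rangle^{-1/2}$.*

*Proof.* The identity holds because $v-\sum_j(\Delta_jv)(x-\xi_j)_+$ is linear.

Let $K(t)=\sum_k\ell_k'(-1)(\xi_k-t)_+$. Then $K\in\mathcal S$, $K(\xi_j)=K_j$, $K(-1)=1$, $K(1)=0$ and $\Delta_jK=\ell_j'(-1)$. For $U\in\mathcal Q_p$, insert Taylor's formula about $-1$ into $U'(-1)=\sum_k\ell_k'(-1)U(\xi_k)$. This gives $\int KU''=0$.

Thus $K$ is orthogonal to $\mathcal Q_{p-2}$ and changes sign at least $p-1$ times. Since it is piecewise linear and $K(\xi_p)=0$, the $p$ values $K(\xi_0),\dots,K(\xi_{p-1})$ alternate in sign. Hence there is no cancellation in $\Delta_jK$, and
$$|K_j|\le h_j|\Delta_jK|=h_j|\ell_j'(-1)|\approx\langle j\rangle^{3/2}j^{-2}\le\langle j\rangle^{-1/2}.\qquad\square$$

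We next split this sum into scales. Let $r\ge0$ be the largest integer with $4^r\le p/2$. For $0\le i\le r$, put
$$t_i=\frac{4^i}{p^2},\qquad B_i=\{j:4^i\le\langle j\rangle<4^{i+1}\},\qquad\beta_i(v)=\sum_{j\in B_i}K_j\Delta_jv,\qquad\mu_i=\sum_{k=i}^r\beta_k .$$
The sets $B_i$ partition $\{1,\dots,p-1\}$, so $\mu_0=\sigma_-$. Also $m_j\approx t_i$ for $j\in B_i$.

To each scale we attach one oscillating function of each parity. Fix a parity, even or odd. Let $Z_0=\{1\}$, and let $Z_i=\{j:2\cdot4^{i-1}\le j<3\cdot4^{i-1}\}$ for $1\le i\le r$. Let $z_i\in\mathcal S$ have that parity, equal $(-1)^{j+1}$ at $\xi_j$ for $j\in Z_i$, and vanish at the other nodes in $[-1,0]$.

Every $j\in Z_i$ satisfies $j\le3p/8$, so $-\xi_j\gtrsim1$ by (10). By (11), with a sign that depends only on the parity and on $p$,
$$(\mathcal Iz_i)'(-1)=\sum_{j\in Z_i}c_j\Big(\frac1{1+\xi_j}\pm\frac1{1-\xi_j}\Big)\approx\sum_{j\in Z_i}\frac{c_j}{1+\xi_j}\approx2^{-i}p^2 .$$
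Normalize these functions by
$$\zeta_0=h_1z_0,\qquad\zeta_i=\frac{z_i}{(\mathcal Iz_i)'(-1)}\quad(i\ge1),\qquad\text{and put}\quad b=(\mathcal I\zeta_0)'(-1)\approx1 .$$

The function $\zeta_i$ has $\approx4^i$ nonzero nodal values, each of size $\approx2^i/p^2$, at spacing $\approx t_i$. The supports have bounded overlap. Therefore, for $s\in\{0,1,2\}$ and real numbers $y_i$,
$$\Big[\sum_iy_i\zeta_i\Big]_s^2\lesssim\sum_it_i^{3-2s}y_i^2 .\tag{12}$$

For $i\ge1$ we have $\zeta_i'(-1)=0$, so $\sigma_-(\zeta_i)=1$, and $\Delta_j\zeta_i\ne0$ only for $j\in B_{i-1}$. Similarly $\zeta_0'(-1)=1$, so $\sigma_-(\zeta_0)=b-1$, and $\Delta_j\zeta_0\neq0$ only for $j\in B_0$. Hence
$$\beta_{i-1}(\zeta_i)=1\quad(i\ge1),\qquad\beta_0(\zeta_0)=b-1,\qquad\beta_k(\zeta_i)=0\quad\text{otherwise}.\tag{13}$$

*Proof of Lemma 3.* Let $H^2=[v]_2^2+p^2(\sigma_-(v)^2+\sigma_+(v)^2)$. Since $\sigma_-(v)=-\int\varphi_0U''$ and $h_1\approx p^{-2}$, symmetry and (2) give $H\lesssim|U|_2$.

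For the converse we use a weighted argument in the manner of Bernardi and Maday [1]. Let $f$ be the $C^1$ piecewise cubic with $f(\xi_j)=v(\xi_j)$ at all nodes, $f'(\xi_j)=v'(\xi_j-)$ at interior nodes, and $f'(\pm1)=U'(\pm1)$. Scaling on each subinterval and (10) give $|f|_2\lesssim H$.

For $n\ge2$, let $\gamma_n=(n-1)n(n+1)(n+2)$. Then $((1-x^2)^2P_n'')''=\gamma_nP_n$, and the associated Legendre functions $(1-x^2)P_n''$ are orthogonal with squared norms $\gamma_n|P_n|_0^2$. So if $g\in H_0^2(-1,1)$ and $g''=\sum_{n\ge2}g_nP_n$, then
$$\Big|\frac g{1-x^2}\Big|_0^2=\sum_{n\ge2}\gamma_n^{-1}g_n^2|P_n|_0^2.\tag{$*$}$$

Let $Q\in\mathcal Q_p$ have the same value and slope as $f$ at $-1$, with $Q''$ the $L^2$ projection of $f''$ onto $\mathcal Q_{p-2}$. Then $g=f-Q$ belongs to $H_0^2(-1,1)$, and $|Q|_2,|g|_2\le|f|_2$. By $(*)$, $|g/(1-x^2)|_0\lesssim p^{-2}|f|_2$.

The polynomial $W=U-Q$ also belongs to $H_0^2(-1,1)$, and it agrees with $g$ at the nodes. The quotient $W/(1-x^2)$ lies in $\mathcal Q_{p-2}$ and vanishes at $\pm1$. By $(*)$ and the exactness of the quadrature,
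$$|W|_2^2\le p^4\Big|\frac W{1-x^2}\Big|_0^2=p^4\sum_{j=1}^{p-1}\frac{w_j\,g(\xi_j)^2}{(1-\xi_j^2)^2}.$$
On $I_j=(\xi_{j-1},\xi_j)$, scaling gives $w_jg(\xi_j)^2\lesssim\int_{I_j}g^2+h_j^4\int_{I_j}|g''|^2$. For $1\le j\le p-1$, (10) gives $h_j^2\approx p^{-2}(1-\xi_j^2)$, and $1-x^2\lesssim1-\xi_j^2$ on $I_j$. Therefore
$$|W|_2^2\lesssim p^4\Big|\frac g{1-x^2}\Big|_0^2+|g|_2^2\lesssim|f|_2^2,$$
and $|U|_2\le|Q|_2+|W|_2\lesssim H$.

By Lemma 7 and (10), $\sigma_-(v)^2\le[v]_2^2\sum_jm_jK_j^2\lesssim p^{-1}[v]_2^2$. The same holds for $\sigma_+$ by symmetry, so $H^2\lesssim p[v]_2^2$.

Finally, if $p\ge8$ then $r\ge1$, and $U=\mathcal I\zeta_r$ lies in $\mathcal Q_p^\circ$. Since $\sigma_-(\zeta_r)=1$, we have $|U|_2^2\gtrsim p^2$. By (12), $[\zeta_r]_2^2\lesssim t_r^{-1}\approx p$. $\square$

The loss is thus caused by oscillations in the interior of the interval, which produce an endpoint slope that the first difference quotient does not detect. The correction passes this slope to the endpoint through all intermediate scales, which by (13) is a shift in the scale index. A similar reduction to a shift underlies the work of Ivanov and Kalton [10] on interpolation of subspaces of codimension one.

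**Lemma 8.** *For all $v\in\mathcal S$ and $s\in\{0,1,2\}$,*
$$\sum_{i=0}^rt_i^{3-2s}\beta_i(v)^2\lesssim[v]_s^2,\qquad\sum_{i=0}^rt_i^{3-2s}\mu_i(v)^2\lesssim|\mathcal Iv|_s^2 .$$

*Proof.* Lemma 7 gives $\sum_{j\in B_i}K_j^2\lesssim1$. The first sum is therefore $\lesssim\sum_jm_j^{3-2s}(\Delta_jv)^2$. This equals $[v]_2^2$ for $s=2$. For $s=0,1$ it is $\lesssim[v]_s^2$, because neighboring subintervals have comparable lengths.

For $s\in\{0,1\}$, the definition of $\mu_i$ gives
$$t_i^{3/2-s}|\mu_i(v)|\le\sum_{k\ge i}2^{-(k-i)}\,t_k^{3/2-s}|\beta_k(v)|.$$
For $s=2$, we use $\mu_i=\sigma_--\sum_{k<i}\beta_k$ instead:
$$t_i^{-1/2}|\mu_i(v)|\le2^{-i}p\,|\sigma_-(v)|+\sum_{k<i}2^{-(i-k)}\,t_k^{-1/2}|\beta_k(v)|.$$
Young's convolution inequality, the first bound, and Lemmas 2 and 3 complete the proof. $\square$

*Proof of Lemma 4.* For $p=2$, let $TU$ have nodal values $U(-1)$, $U(-1)+U'(-1)$ and $U(1)$. This is a transfer. The identity $U(1)-U(-1)=U'(-1)+U'(1)$ gives property 2 and the symmetry. Property 1 holds because corresponding seminorms have the same kernels, and property 3 is clear.

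Let $p\ge3$. Even and odd functions are orthogonal in all the seminorms involved, so it suffices to treat each parity separately. For $U$ of the chosen parity, put $v=NU$ and define
$$TU=v+\sum_{i=0}^r\mu_i(v)\,\zeta_i .\tag{14}$$

The $\mu_i$ vanish on linear functions and the $\zeta_i$ vanish at $\pm1$, so $T$ reproduces linear functions and preserves endpoint values. Also $(TU)'(-1)=v'(-1)+\sigma_-(v)=U'(-1)$, and the identity at $+1$ follows by parity. Over both parities, $\operatorname{rank}(T-N)\le2(r+1)\le1+\log_2p$.

The bound $[TU]_s\lesssim|U|_s$ follows from Lemma 2, (2), (12) and the second inequality of Lemma 8.

For the converse, let $w=TU$ and set $\mu_{r+1}=0$. Applying $\beta_k$ to (14) and using (13), we obtain
$$\beta_k(w)=\beta_k(v)+\mu_{k+1}(v)=\mu_k(v)\qquad(1\le k\le r),$$
$$\beta_0(w)=\beta_0(v)+\mu_1(v)+(b-1)\mu_0(v)=b\,\mu_0(v).$$
Hence $T$ is bijective, and
$$v=w-b^{-1}\beta_0(w)\zeta_0-\sum_{i=1}^r\beta_i(w)\zeta_i .$$
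By (12) and the first inequality of Lemma 8, $[v]_s\lesssim[w]_s$ for $s\in\{0,1,2\}$. For $s\le1$, Lemma 2 now gives $|U|_s\lesssim[w]_s$. For $s=2$, parity and Lemma 8 give in addition
$$p^2\sigma_+(v)^2=p^2\sigma_-(v)^2=b^{-2}t_0^{-1}\beta_0(w)^2\lesssim[w]_2^2 .$$
Lemma 3 then yields $|U|_2\lesssim[w]_2$. $\square$

**Remark 4.** For $3\le p\le7$ we have $r=0$. The correction then only replaces $U(\xi_1)$ by $U(-1)+h_1U'(-1)$, and symmetrically at the other end. This resembles the Hermite-like bases used for fast operator evaluation in [14]. By Lemma 5, that replacement alone cannot give Lemma 4(1) uniformly in $p$.

*Proof of Lemma 5.* We may assume $p\ge8$. Let $R=NT_*^{-1}$, so that $\operatorname{rank}(I-R)=\operatorname{rank}(T_*-N)$. Use the even functions $\zeta_i$. For $s\in\{1,2\}$, Lemma 8, the hypothesis and (12) give
$$|\mu_k(R\zeta_i)|\lesssim t_k^{s-3/2}\,|T_*^{-1}\zeta_i|_s\lesssim C\,(t_i/t_k)^{3/2-s}.$$
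Taking the better value of $s$, we find $|\mu_k(R\zeta_i)|\lesssim C2^{-|k-i|}$. In contrast, for $i\ge1$, (13) shows that $\mu_k(\zeta_i)$ equals $1$ if $k<i$ and $0$ otherwise.

Let $L\ge1$ be an integer and $n=\lfloor r/(2L)\rfloor$. Select the rows $k=0,2L,\dots,(2n-2)L$ and the columns $i=L,3L,\dots,(2n-1)L$. On these indices, $(\mu_k(\zeta_i))$ is the upper triangular matrix of ones, whose inverse has spectral norm at most $2$.

The absolute row and column sums of $(\mu_k(R\zeta_i))$ are $\lesssim C2^{-L}$, so its spectral norm is below $\frac12$ for some $L\approx\log C$. The matrix $(\mu_k((I-R)\zeta_i))$ is then invertible, and $\operatorname{rank}(I-R)\ge n$. Since $1+n>r/(2L)$ and $r\approx\log p$, the result follows. $\square$

## 5. Conclusions

On rectangular meshes, the high-order interior penalty method in $H(\mathrm{div})$ is uniformly spectrally equivalent to a MAC scheme with the same divergence matrix and the same interface weights. The equivalence needs a one-dimensional transfer that is stable in three Sobolev seminorms at once. No choice of nodes provides a uniform equivalence, but a correction of the Gauss–Lobatto basis of logarithmic rank does. On shape-regular quadrilateral meshes the same basis gives an equivalent matrix with a number of entries proportional to the number of unknowns.

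These results reduce the high-order Stokes problem to a low-order one. We have not analyzed solvers for the low-order problem, whose cells have aspect ratios up to order $p$ even on cubic elements. We have not computed the equivalence constants numerically, and non-rectangular hexahedral meshes are not covered.
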